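# $L^1$-STABILITY AND ERROR ESTIMATES FOR BV-CONTROLS OF SEMILINEAR PARABOLIC EQUATIONS WITHOUT ASSUMPTIONS ON THE JUMP SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for semilinear parabolic equations on convex polytopes are considered, with finitely many time-dependent controls whose cost is their total variation. Suitable regularity of the data is assumed. For affine equations the optimal control is a globally Lipschitz function of the target, from $W^{1,1}(0,T;L^2(\Omega))$ to $L^1(0,T)^m$, uniformly in the weights of the total variation. For semilinear equations a local estimate of this type holds at every local solution that satisfies the usual second order sufficient condition. Such a solution is approximated in $L^1$ with order $\tau+h^2$ by the dG(0)cG(1) method with constant time step and quasi-uniform meshes, and the order in $\tau$ is optimal. The optimal control may have infinitely many jumps, ramps, or a Cantor part, and the cost need not grow quadratically in $L^1$. The corresponding Lipschitz estimate fails for the one-dimensional elliptic problem.

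**AMS subject classifications.** 35K58, 49K20, 49K40, 49M25, 65M15

**Key words.** Bounded variation, optimal control, semilinear parabolic equations, Lipschitz stability, error estimates, spline projections

## 1. Introduction.

We study the stability and the approximation of the solutions of

$$\text{(P)}\qquad \min_{u\in BV(0,T)^m} J(u)=\frac12\|y_u-y_d\|_{L^2(Q)}^2+\sum_{j=1}^m\Big(\alpha_j\|u_j'\|_{\mathcal M(0,T)}+\frac{\beta_j}{2}\Big(\int_0^Tu_j\,dt\Big)^2\Big),$$

where $\alpha_j>0$, $\beta_j\ge0$, $Q=\Omega\times(0,T)$, and $y_u$ solves

$$\partial_ty-\Delta y+f(x,y)=\sum_{j=1}^mu_jg_j\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1.1}$$

Casas, Kruse, and Kunisch [2] derived optimality conditions for (P) and discretized it by the dG(0)cG(1) method. Under a second order sufficient condition (SSOC) they bounded the error in the state by $C(\sqrt\tau+h)$. For the controls they obtained convergence without a rate. We ask how accurately the control itself is determined by the data and by the discrete problem.

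The difficulty is that (SSOC) controls only the primitive of the difference of two controls. Interpolation with the bound in $BV$ gives an $L^1$ estimate, but it halves the rate. The known remedy is a structural assumption: the switching function reaches its bounds at finitely many points, with nonzero second derivative. Optimal $L^1$ error estimates were derived in this way for a one-dimensional elliptic equation in [9] and for the wave equation in [7], and linear convergence of an algorithm in [11]. Analogous assumptions, or quadratic growth in $L^1$, are used for bang-bang controls [4, 5]. For (P) these assumptions are restrictive. The computations in [2, Section 7] indicate that the support of the derivative of the optimal control can have positive measure even for a smooth target.

We prove that no structural assumption is needed for (P). Let $\Omega\subset\mathbb R^n$, $n\le3$, be a convex polytope, and let the data have the regularity stated in Section 2.

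1. If $f$ is affine in $y$, the solutions for two targets satisfy
$$\|\bar u^1-\bar u^2\|_{L^1(0,T)^m}\le C\|y_d^1-y_d^2\|_{W^{1,1}(0,T;L^2(\Omega))},$$
with $C$ independent of the targets and of $\alpha$ (Theorem 4.1).
2. For nonlinear $f$, a local estimate of this type holds at every local solution $\bar u$ that satisfies (SSOC) (Theorem 4.6).
3. For such $\bar u$, constant time steps, and quasi-uniform meshes, the discrete local solutions near $\bar u$ satisfy
$$\|\bar u-\bar u_\sigma\|_{L^1(0,T)^m}\le C(\tau+h^2),$$
without any coupling of $\tau$ and $h$ (Theorem 6.1).

In the last two statements the constants may depend on $\bar u$ and $\alpha$. To our knowledge, these are the first estimates of full order for BV-controls of a partial differential equation that assume nothing about the jump set.

The idea is the following. If $v$ is the difference of two optimal controls and $\Psi$ the difference of their switching functions, then $\Psi_jv_j'\ge0$ as a measure. This inequality is usually integrated, which discards its local content. For a parabolic equation, $\Psi_j'''$ is a multiple of $-v_j$, up to the perturbation and terms of lower order. We show that, for scalar $\Psi$ with clamped ends,

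$$\Psi v'\ge0\quad\Longrightarrow\quad\|v\|_{L^1}\le3\|v+\Psi'''\|_{\mathcal M}.\tag{1.2}$$

The proof of (1.2) joins two known facts. One is the $W^{1,1}$ stability of the $L^2$ projection onto linear splines on arbitrary meshes; see Crouzeix and Thomée [3]. The other is that weighted least squares solutions are convex combinations of basic solutions; see Ben-Tal and Teboulle [1]. We prove both in the form needed. A related maximum norm inequality is known in convex density estimation [6]. The use of the primitive of the control in second order conditions goes back to Goh [8].

Section 2 collects the assumptions and the properties of the switching function. Inequality (1.2) is proved in Section 3 and the stability results in Section 4. Sections 5 and 6 treat the discretization. The examples in Section 7 show in which respects the results are sharp.

## 2. Assumptions and Preliminary Results.

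The domain $\Omega$ is a bounded interval, convex polygon, or convex polyhedron. We write $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$. The symbol $\|\cdot\|$ denotes its norm and the associated operator norms. Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$. We fix $\theta\in(0,\frac14)$ and set
$$X=H^{2\theta}(\Omega)=D(A^\theta),\qquad\mathcal W=W^{1,1}(0,T;H),\qquad\mathcal B=L^\infty(Q)\cap BV(0,T;H).$$
The space $X$ contains the characteristic functions of Lipschitz subdomains, and $\mathcal B$ is closed under multiplication. A dot denotes the time derivative of a function on $Q$. Unless stated otherwise we assume:

**(A1)** $f\in C^3(\bar\Omega\times\mathbb R)$ and $\partial_yf\ge0$. We omit $x$ and write $f'$, $f''$ for the derivatives in $y$.

**(A2)** $g_j\in L^\infty(\Omega)\cap X$, $g_j\ne0$, and $g_ig_j=0$ for $i\ne j$. Moreover, $y_0\in D(A)$ and $Ay_0\in L^\infty(\Omega)\cap X$.

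**(A3)** $y_d\in L^\infty(Q)$, $\dot y_d\in\mathcal B$, and $y_d(T)\in X$.

All three examples of [2] satisfy these assumptions. For $v\in L^1(0,T)^m$ we always write
$$w(t)=\int_0^tv\,ds,\qquad\|v\|_1=\|v\|_{L^1(0,T)^m},\qquad\|v\|_*=\|w\|_{L^2(0,T)^m}.$$

Define $B:\mathbb R^m\to H$ by $Bu=\sum_ju_jg_j$, and let $E(t)=e^{-tA}$, $K(t)=AE(t)B$, and
$$\mathcal Sd(t)=\int_0^tE(t-s)d(s)\,ds,\qquad\mathcal S^*r(t)=\int_t^TE(s-t)r(s)\,ds,\qquad\mathcal Pr(t)=\int_0^tB^*\mathcal S^*r\,ds.$$
The operators $E(t)$ are contractions in $H$ and in $L^\infty(\Omega)$, and
$$\|AE(t)\xi\|\le Ct^{\theta-1}\|\xi\|_X,\qquad\|\partial_t\mathcal Sd\|_{L^2(Q)}\le\|d\|_{L^2(Q)}.\tag{2.1}$$
The second estimate also holds for $\mathcal S^*$. By the first, $K$ is integrable. We denote by $K_\varepsilon$ a smooth kernel with compact support in $(0,T)$ and $\|K-K_\varepsilon\|_{L^1}\le\varepsilon$. For $r\in\mathcal W$, differentiation gives
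$$(\mathcal Pr)''(t)=-B^*r(t)+\int_t^TK(s-t)^*r(s)\,ds,\tag{2.2}$$
$$(\mathcal Pr)'''(t)=-B^*\dot r(t)+\int_t^TK(s-t)^*\dot r(s)\,ds-K(T-t)^*r(T).\tag{2.3}$$

We recall some facts from [2, Sections 2–4], valid for every bounded target. The state $y_u$ belongs to $L^\infty(Q)\cap H^1(0,T;H)\cap C([0,T];H_0^1(\Omega))$. The adjoint state $\varphi_u$ and the *switching function* $\Phi_u$ are given by
$$\varphi_u=\mathcal S^*r_u,\qquad r_u=y_u-y_d-f'(y_u)\varphi_u,\qquad\Phi_{u,j}(t)=(\mathcal Pr_u)_j(t)+\beta_jt\int_0^Tu_j\,ds.$$
Write $J=F+G$ with $G(u)=\sum_j\alpha_j\|u_j'\|_{\mathcal M(0,T)}$. Then $F$ is of class $C^2$, with
$$F'(u)v=\int_0^T\Phi_u'\cdot v\,dt,\qquad F''(u)v^2=\int_Q\big(1-\varphi_uf''(y_u)\big)z_{u,v}^2+\sum_j\beta_jw_j(T)^2,\tag{2.4}$$
where $z_{u,v}=\mathcal S(Bv-f'(y_u)z_{u,v})$. By the maximum principle, $u\mapsto(y_u,\varphi_u)\in L^\infty(Q)^2$ is Lipschitz with respect to $\|\cdot\|_1$ on sets bounded in this norm.

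A pair $(u,\Phi)\in BV(0,T)^m\times W^{1,\infty}(0,T)^m$ is called *complementary* if $\Phi(0)=\Phi(T)=0$ and
$$|\Phi_j|\le\alpha_j,\qquad\Phi_ju_j'=\alpha_j|u_j'|,\qquad1\le j\le m.\tag{2.5}$$
If $\bar u$ is a local solution of (P), then $(\bar u,\Phi_{\bar u})$ is complementary. For affine $f$ this characterizes the solution, which exists and is unique [2, Section 3].

Integration by parts shows that a complementary pair satisfies
$$G(u)=-\int_0^T\Phi'\cdot u\,dt,\qquad\int_0^T\Phi'\cdot(u-\hat u)\,dt+G(u)-G(\hat u)\le0\quad\forall\hat u\in BV(0,T)^m.\tag{2.6}$$
If both $(u,\Phi)$ and $(\hat u,\hat\Phi)$ satisfy (2.5), then, as measures,
$$(\Phi_j-\hat\Phi_j)(u_j-\hat u_j)'=(\alpha_j|u_j'|-\hat\Phi_ju_j')+(\alpha_j|\hat u_j'|-\Phi_j\hat u_j')\ge0.\tag{2.7}$$

**Lemma 2.1.** *Let $u$ range over a bounded subset of $BV(0,T)^m$. Then $\dot y_u$, $\partial_tf(y_u)$, $\dot\varphi_u$, and $\dot r_u$ are bounded in $\mathcal B$, and $r_u(T)$ is bounded in $X$. Moreover, $\Phi_u$ is bounded in $C^2[0,T]^m$, and $\Phi_u'''$ is bounded in $BV(0,T')^m$ for every $T'<T$.*

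*Proof.* We drop the index $u$. The functions $\xi=Bu(0+)-Ay_0-f(y_0)$ and $r(T)=y(T)-y_d(T)$ are bounded in $L^\infty(\Omega)\cap X$. Differentiating the Duhamel formulas we get
$$\dot y(t)=E(t)\xi+\int_{(0,t)}E(t-s)B\,du'(s)-\mathcal S(f'(y)\dot y)(t),$$
$$\dot\varphi(t)=-E(T-t)r(T)+\mathcal S^*\big(\dot y-\dot y_d-f''(y)\varphi\dot y-f'(y)\dot\varphi\big)(t).$$
These are linear Volterra equations whose Neumann series converge in $L^\infty(Q)$. This bounds $\dot y$ and then $\dot\varphi$ in $L^\infty(Q)$. By (2.1), the terms containing $\mathcal S$ or $\mathcal S^*$ are bounded in $H^1(0,T;H)$, and the others in $BV(0,T;H)$. The product rule gives the bounds for $\partial_tf(y)$ and $\dot r$. Those for $\Phi$ follow from (2.2) and (2.3), because $K$ is integrable and is smooth on $(0,T]$. □

**Lemma 2.2.** *Let $c\in L^\infty(Q)$, $v\in BV(0,T)^m$, and $z=\mathcal S(Bv-cz)$. Then*
$$z=Bw-K*w-\mathcal S(cz),\qquad\dot z=Bv-K*v-\partial_t\mathcal S(cz).\tag{2.8}$$
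*For $1\le p\le\infty$ the norms $\|z\|_{L^p(0,T;H)}$ and $\|w\|_{L^p(0,T)^m}$ are equivalent, uniformly for $c$ in bounded sets.*

*Proof.* The identities follow by integration by parts and by differentiation. In the $L^p$ norms with weight $e^{-\lambda t}$, the operator norms of $\mathcal S$ and of convolution with $K$ tend to zero as $\lambda\to\infty$. Since $B$ is injective, the first identity gives the equivalence. □

Next we identify the principal part of $u\mapsto\Phi_u'''$. It involves the continuous functions
$$a_{u,j}(t)=\int_\Omega\big(1-\varphi_u(t)f''(y_u(t))\big)g_j^2\,dx.$$

**Proposition 2.3.** *Let $u,\hat u$ have $BV$ norm at most $M$, and set $v=u-\hat u$, $\Psi=\Phi_u-\Phi_{\hat u}$. For every $\varepsilon>0$, with constants depending on $M$,*
$$\|\Psi\|_{H^2}\le C\Big(\|v\|_*+\sum_j\beta_j|w_j(T)|\Big),\qquad\|a_{\hat u,j}v_j+\Psi_j'''\|_{L^1(0,T)}\le\varepsilon\|v\|_1+C_\varepsilon\|v\|_*.\tag{2.9}$$
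*If $y_d$ is replaced by $y_d+\zeta$ with $\zeta\in\mathcal W\cap L^\infty(Q)$, then $\Phi_u$ changes by a function $e_\zeta$ with*
$$\|e_\zeta\|_{W^{3,1}(0,T)^m}\le C\|\zeta\|_{\mathcal W}.\tag{2.10}$$
*The bound $\|e_\zeta'\|_{L^\infty}\le C\|\zeta\|_{\mathcal W}$ holds with $C$ independent of $M$.*

*Proof.* Set $z=y_u-y_{\hat u}$, $\rho=r_u-r_{\hat u}$, and $\psi=\mathcal S^*\rho$. Lemma 2.2 applies to $z$ with a bounded coefficient $c$, and $|\rho|\le C(|z|+|\psi|)$. Gronwall's inequality and (2.1) give
$$\|z\|_{L^2(Q)}+\|\rho\|_{L^2(Q)}+\|\psi\|_{H^1(0,T;H)}\le C\|v\|_*.$$
This proves the first estimate in (2.9).

Call a term *negligible* if, for every $\varepsilon$, its $L^1$ norm in time is at most $\varepsilon\|v\|_1+C_\varepsilon\|v\|_*$. Since $K*v=(K-K_\varepsilon)*v+K_\varepsilon'*w$, (2.8) shows that $\dot z-Bv$ is negligible. As $\dot y_u$ and $\dot\varphi_u$ are bounded, we have pointwise
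$$\big|\dot\rho-(1-\varphi_{\hat u}f''(y_{\hat u}))\dot z\big|\le C(|z|+|\psi|+|\dot\psi|).$$
Hence $\|\rho\|_{\mathcal W}\le C\|v\|_1$. Moreover, $(g_j,\dot\rho)-a_{\hat u,j}v_j$ is negligible, because $g_ig_j=0$ for $i\ne j$.

It remains to treat the last two terms of (2.3) with $r=\rho$. With $K_\varepsilon$ in place of $K$, their sum equals $-\int_t^TK_\varepsilon'(s-t)^*\rho(s)\,ds$. This replacement costs at most $C\varepsilon\|\rho\|_{\mathcal W}$ in $L^1$. So their sum is negligible too.

Finally, $e_\zeta=\mathcal P\rho$, where now $\rho=-\zeta-f'(y_u)\psi$ and $\psi=\mathcal S^*\rho$. Since $f'\ge0$, we have $\|\psi\|_{C([0,T];H)}\le\|\zeta\|_{L^1(0,T;H)}$. From (2.1) and Lemma 2.1 we get $\|\rho\|_{\mathcal W}\le C\|\zeta\|_{\mathcal W}$, and (2.3) yields (2.10). □

## 3. An $L^1$ Inequality.

In this section $I$ is a bounded open interval and all functions are scalar.

**Lemma 3.1** (cf. [3])**.** *Let $P$ be the $L^2(I)$ projection onto the continuous piecewise linear functions on any finite partition of $I$. Then $\|(PW)'\|_{L^1(I)}\le3\|W'\|_{\mathcal M(I)}$ for all $W\in BV(I)$.*

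*Proof.* Let $x_0<\dots<x_N$ be the nodes and $h_i=x_i-x_{i-1}$. Take $\phi\in C_c^1(I)$ with $|\phi|\le1$ and put $q(t)=\int_{x_0}^tP\phi'$. Since $q'-\phi'$ is orthogonal to all linear splines, $q(x_N)=0$, and $q$ has the same mean $\mu_i\in[-1,1]$ as $\phi$ on each cell. With $q_i=q(x_i)$ and $0\le s\le1$,
$$q(x_{i-1}+sh_i)=q_{i-1}(1-s)(1-3s)+q_is(3s-2)+6\mu_is(1-s).$$
Continuity of $q'$ at an interior node means that, with $\lambda_i=h_{i+1}/(h_i+h_{i+1})$,
$$\lambda_iq_{i-1}+2q_i+(1-\lambda_i)q_{i+1}=3\big(\lambda_i\mu_i+(1-\lambda_i)\mu_{i+1}\big).$$
Therefore $\max_i|q_i|\le3$. It follows that $|q|\le3-6s^2$ for $s\le\frac13$ and $|q|\le24s(1-s)-3$ for $\frac13\le s\le\frac23$. By symmetry, $|q|\le3$ everywhere. We conclude from
$$\int_I(PW)'\phi\,dt=-\int_IWq'\,dt=\int_Iq\,dW'\le3\|W'\|_{\mathcal M(I)}.\qquad\square$$

**Theorem 3.2.** *Let $v\in BV(I)$ and $\Psi\in H_0^2(I)$ with $\Psi''\in BV(I)$. If the measure $\Psi v'$ is nonnegative, then*
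$$\|v\|_{L^1(I)}\le3\|v+\Psi'''\|_{\mathcal M(I)}.$$

*Proof.* The hypothesis says that $(v')^\pm$ is concentrated on $\{\pm\Psi\ge0\}$. Divide $I$ into intervals of length at most $\varepsilon$. In each of them, move the mass of $(v')^\pm$ to a single point of $\{\pm\Psi\ge0\}$. This preserves the hypothesis and changes $v$ by at most $\varepsilon\|v'\|_{\mathcal M}$ in $L^1$. So we may assume
$$v'=\sum_{i=1}^Nc_i\delta_{x_i},\qquad c_i\Psi(x_i)\ge0,$$
with distinct points $x_i\in I$.

Let $w$ be a primitive of $v$ and $W=w+\Psi''$. For $S\subset\{1,\dots,N\}$, let $P_S$ be the $L^2$ projection onto the linear splines with interior knots $x_i$, $i\in S$. We claim that $w$ is a convex combination of the functions $P_SW$. The theorem then follows from Lemma 3.1.

Put $\ell_i=(\mathrm{Id}-P_\emptyset)(\cdot-x_i)_+$ and $b_i=\int_IW\ell_i$, and let $\Gamma$ be the positive definite Gram matrix of the $\ell_i$. Since $\Psi\in H_0^2(I)$, we have $P_\emptyset\Psi''=0$ and $\int_I\Psi''\ell_i=\Psi(x_i)$. Hence
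$$w=P_\emptyset W+\sum_ic_i\ell_i,\qquad\Psi(x_i)=b_i-(\Gamma c)_i.$$
The sign condition provides $\vartheta_i\in[0,1]$ with $(1-\vartheta_i)c_i=\vartheta_i\Psi(x_i)$, that is,
$$(1-\vartheta_i)c_i+\vartheta_i(\Gamma c)_i=\vartheta_ib_i,\qquad1\le i\le N.\tag{3.1}$$
If $\vartheta$ is replaced by the indicator of $S$, this system has determinant $\det\Gamma_{SS}>0$, read as $1$ for $S=\emptyset$. Its solution $c^S$ satisfies $P_SW=P_\emptyset W+\sum_ic_i^S\ell_i$.

The $i$th equation in (3.1) is affine in $\vartheta_i$ and independent of the other parameters. Cramer's rule and the multilinearity of determinants therefore give
$$c=\frac{\sum_Sp_Sc^S}{\sum_Sp_S},\qquad p_S=\det\Gamma_{SS}\prod_{i\in S}\vartheta_i\prod_{i\notin S}(1-\vartheta_i)\ge0,$$
where $\sum_Sp_S>0$. This proves the claim. □

## 4. Stability Analysis of Problem (P).

We begin with the affine case, where (A3) is not required.

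**Theorem 4.1.** *Assume* (A1), (A2), *and let $f$ be affine in $y$. Let $\bar u^1,\bar u^2$ solve* (P) *for targets $y_d^1,y_d^2\in L^\infty(Q)$ with $y_d^1-y_d^2\in\mathcal W$. Then*
$$\|\bar u^1-\bar u^2\|_1\le C\|y_d^1-y_d^2\|_{\mathcal W},$$
*where $C$ is independent of the targets and of $\alpha_1,\dots,\alpha_m$.*

*Proof.* Let $\zeta$, $v$, $z$, $\psi$, $\Psi$ be the differences of the targets, controls, states, adjoint states, and switching functions. Put $R=\|\zeta\|_{\mathcal W}$ and $\rho=z-\zeta-f'\psi$. Integrating (2.7) gives
$$0\ge\int_0^T\Psi'\cdot v\,dt=\int_Q(z-\zeta)z+\sum_j\beta_jw_j(T)^2.$$
Together with Lemma 2.2 this implies
$$\|v\|_*+\sum_j\beta_j|w_j(T)|+\|\rho\|_{L^2(Q)}+\|\psi\|_{C([0,T];H)}+\|\Psi'\|_{L^\infty}\le CR.$$
The function $\Psi-e_\zeta$ is linear in $v$ and independent of the targets, and $e_\zeta$ is independent of the controls. So we may use Proposition 2.3 with target $0$ and scale $v$. With $a_j=\|g_j\|^2$ we obtain
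$$\|a_jv_j+\Psi_j'''\|_{L^1(0,T)}\le\varepsilon\|v\|_1+C_\varepsilon R.$$

Next we estimate the boundary values of $\Psi''$. By (2.2) and (2.8),
$$\Psi''(0)=-B^*\rho(0)+\int_0^TK^*\rho\,ds,\qquad\Psi_j''(T)=-a_jw_j(T)+\big(g_j,(K*w+\mathcal S(f'z)+\zeta)(T)\big).$$
Here $\|\rho(0)\|\le CR$, and the maximum norms in time of $\rho$ and $w$ are at most $C(\|v\|_1+R)$. Splitting $K=(K-K_\varepsilon)+K_\varepsilon$, we find $|\Psi_j''(0)|\le C\varepsilon\|v\|_1+C_\varepsilon R$. If $\beta_j>0$, the same bound holds for $|\Psi_j''(T)|$.

Extend $\Psi_j$ to $(-1,0)$ by $\Psi_j'(0)t(1+t)^2$. If $\beta_j>0$, also extend it to $(T,T+1)$ by $\Psi_j'(T)(t-T)(T+1-t)^2$. If $\beta_j=0$, then $\Psi_j'(T)=0$ and no extension on the right is needed. Extend $v_j$ by zero. Since $\Psi_j(0)=\Psi_j(T)=0$, the inequality $\Psi_jv_j'\ge0$ persists. Theorem 3.2 for $(v_j,\Psi_j/a_j)$ yields
$$\|v_j\|_{L^1}\le C\varepsilon\|v\|_1+C_\varepsilon R.$$
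We sum over $j$ and choose $\varepsilon$ small. □

*Remark* 4.2. Only (2.7) and the boundary values of the switching functions were taken from the optimality conditions. These properties persist if $\frac\gamma2\sum_j\alpha_j\|u_j'\|_{L^2}^2$ is added to the cost. Hence Theorem 4.1 also holds for the $H^1$-regularized problem of [2, Section 6], uniformly in $\gamma>0$.

We turn to the semilinear case. Let $\bar u$ be a local solution of (P), and write $\bar y=y_{\bar u}$, $\bar\Phi=\Phi_{\bar u}$, $a_j=a_{\bar u,j}$, and $z_v=z_{\bar u,v}$. The directional derivative $J'(\bar u;v)=F'(\bar u)v+G'(\bar u;v)$ is nonnegative. For the rest of this section we assume:

**(SSOC)** There are $\kappa,\varrho>0$ such that $F''(\bar u)v^2\ge\kappa\|z_v\|_{L^2(Q)}^2$ for all $v\in BV(0,T)^m$ with $J'(\bar u;v)\le\varrho\|z_v\|_{L^2(Q)}$.

For $\beta=0$ this is the condition of [2, Section 3], and in general it is implied by that condition. It always holds for affine $f$.

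**Lemma 4.3.** *There are $\varepsilon_0,c>0$ such that, if $v=u-\bar u\in BV(0,T)^m$ and $\|v\|_1\le\varepsilon_0$,*
$$J(u)-J(\bar u)\ge c\|v\|_*^2,\qquad F'(u)v+G(u)-G(\bar u)\ge c\|v\|_*^2.$$

*Proof.* By convexity of $G$, each left hand side is at least $J'(\bar u;v)+\lambda F''(\hat u)v^2$, with $\lambda\in\{\frac12,1\}$ and $\hat u$ between $\bar u$ and $u$. Subtracting the linearized equations gives $\|z_{\hat u,v}-z_v\|_{L^2(Q)}\le C\|v\|_1\|z_v\|_{L^2(Q)}$. By (2.4),
$$|F''(\hat u)v^2-F''(\bar u)v^2|\le C\varepsilon_0\|z_v\|_{L^2(Q)}^2,\qquad F''(\hat u)v^2\ge-C\|z_v\|_{L^2(Q)}^2.$$
If $J'(\bar u;v)\le\varrho\|z_v\|_{L^2(Q)}$, we use (SSOC) and the first inequality. Otherwise we use the second one and $\|z_v\|_{L^2(Q)}\le C\varepsilon_0$. For small $\varepsilon_0$ both cases give the lower bound $c\|z_v\|_{L^2(Q)}^2$. Lemma 2.2 completes the proof. □

**Lemma 4.4.** *We have $a_j\ge\kappa\|g_j\|^2$ on $\operatorname{supp}\bar u_j'$.*

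*Proof.* Let $t_0\in\operatorname{supp}\bar u_j'$ and, say, $\bar\Phi_j(t_0)=\alpha_j$. Then $\bar u_j'\ge0$ near $t_0$. Let $\nu$ be the restriction of $\bar u_j'$ to $(t_0-\varepsilon,t_0+\varepsilon)$, normalized to mass one, and let $s$ be its barycenter. Define $v$ by $v_i=0$ for $i\ne j$ and
$$v_j(0+)=0,\qquad v_j'=\delta_{s-3\varepsilon}+\delta_{s+3\varepsilon}-2\nu.$$
Then $w$ is supported in $[s-3\varepsilon,s+3\varepsilon]$, and $w_j$ has slope one on $(s-3\varepsilon,s-2\varepsilon)$. Thus $\|v\|_*\ge c\varepsilon^{3/2}$. Further, $G'(\bar u;v)=0$, and since $\bar\Phi_j'(t_0)=0$,
$$F'(\bar u)v=2\alpha_j-\bar\Phi_j(s-3\varepsilon)-\bar\Phi_j(s+3\varepsilon)\le C\varepsilon^2.$$
So (SSOC) applies to $v$ for small $\varepsilon$.

As $\varepsilon\to0$, we have $\|w\|_{L^1}=o(\|v\|_*)$. Approximating $K$ in $L^1$ by bounded kernels, we get $\|K*w\|_{L^2(Q)}=o(\|v\|_*)$. Also $\|\mathcal S(f'(\bar y)z_v)\|_{L^2(Q)}\le C\|w\|_{L^1}$, by Lemma 2.2 with $p=1$. Hence $\|z_v-g_jw_j\|_{L^2(Q)}=o(\|v\|_*)$ by (2.8). Dividing the inequality in (SSOC) by $\|v\|_*^2$ and letting $\varepsilon\to0$ gives the result. □

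We fix $\delta\in(0,T/6)$ such that $|\bar\Phi_j|\le\alpha_j/2$ on $[0,3\delta]\cup[T-3\delta,T]$ for all $j$. For Lipschitz functions $e$ we set
$$\|e\|_\delta=\|e\|_{L^\infty(0,T)}+\|e'''\|_{\mathcal M(\delta,T-\delta)}.$$
This quantity controls the norm of $e$ in $W^{2,\infty}(\delta,T-\delta)$. If $v$ is constant on $(0,2\delta)$ and on $(T-2\delta,T)$, then
$$|v(0+)|+|v(T-)|+|w(T)|\le C\|v\|_*,\qquad\Big|\int_0^Te'\cdot v\,dt\Big|\le C\|e\|_\delta\|v\|_*.\tag{4.1}$$
The first estimate holds because $w$ is affine on these two intervals. For the second, take $\chi\in C_c^\infty(\delta,T-\delta)$ equal to one on $[2\delta,T-2\delta]$. The integral equals $e(T)\cdot v(T-)-e(0)\cdot v(0+)-\int_0^T(\chi e)''\cdot w\,dt$.

We call $u$ *compatible* if each $(u_j')^\pm$ is concentrated on $\{\pm\bar\Phi_j>\alpha_j/2\}$. Such a control is constant on $(0,3\delta)$ and on $(T-3\delta,T)$. If $(u,\Phi)$ is complementary and $\|\Phi_j-\bar\Phi_j\|_{L^\infty}<\alpha_j/2$ for all $j$, then $u$ is compatible.

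The next result passes from $\|\cdot\|_*$ to $\|\cdot\|_1$ without loss of order.

**Proposition 4.5.** *Let $u$ be compatible, with $BV$ norm at most $M$. Let $\tilde u\in BV(0,T)^m$ and a function $e$ with $\|e\|_\delta<\infty$ satisfy*
$$(\Phi_{u,j}-\bar\Phi_j+e_j)(u_j-\tilde u_j)'\ge0,\qquad1\le j\le m.$$
*Then*
$$\|u-\bar u\|_1\le C_M\big(\|u-\bar u\|_*+\|\tilde u-\bar u\|_1+\|e\|_\delta\big).$$

*Proof.* Put $v=u-\bar u$. By Lemma 4.4 there are nonnegative $\chi_j\in C_c^\infty(\delta,T-\delta)$ and open sets $V_j\supset\operatorname{supp}\bar u_j'$ with $|1-\chi_ja_j|\le\frac1{12}$ on $V_j$.

We first show that $|v_j|\le C\|v\|_*$ outside $V_j$. Near $0$ and $T$ this is (4.1). Any other point outside $V_j$ has an open neighborhood, independent of $u$, on which $\bar u_j$ is constant and which meets at most one of the sets $\{\pm\bar\Phi_j>\alpha_j/2\}$. We take it to be an interval. There $v_j$ is monotone. On the middle third it lies between two averages $\int v_j\phi=-\int w_j\phi'$, with fixed smooth weights $\phi$ supported in the outer thirds. A finite covering gives the bound.

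Now apply Theorem 3.2 to $u_j-\tilde u_j$ and $\Psi=\chi_j(\Phi_{u,j}-\bar\Phi_j+e_j)$. By the product rule, (2.9), and (4.1),
$$\|\chi_ja_jv_j+\Psi'''\|_{\mathcal M}\le C\varepsilon\|v\|_1+C_\varepsilon\|v\|_*+C\|e\|_\delta.$$
Also $\|(1-\chi_ja_j)v_j\|_{L^1}\le\frac1{12}\|v_j\|_{L^1}+C\|v\|_*$. Consequently,
$$\|v_j\|_{L^1}\le4\|\tilde u_j-\bar u_j\|_{L^1}+\tfrac14\|v_j\|_{L^1}+C\varepsilon\|v\|_1+C_\varepsilon\|v\|_*+C\|e\|_\delta.$$
We sum over $j$ and choose $\varepsilon$ small. □

**Theorem 4.6.** *Assume* (A1)–(A3), *and let $\bar u$ be a local solution of* (P) *satisfying* (SSOC). *There are $\varepsilon,C>0$ with the following property. Let $u$ be a local solution of the problem with weights $\tilde\alpha$ in place of $\alpha$ and with target $y_d+\zeta$, where $\zeta\in\mathcal W\cap L^\infty(Q)$. If $\|u-\bar u\|_1+\|\zeta\|_{\mathcal W}+|\tilde\alpha-\alpha|\le\varepsilon$, then*
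$$\|u-\bar u\|_1\le C\big(\|\zeta\|_{\mathcal W}+|\tilde\alpha-\alpha|\big).$$

*Proof.* Put $\Phi_j=(\alpha_j/\tilde\alpha_j)(\Phi_u+e_\zeta)_j$. The pair $(u,\Phi)$ is complementary for the weights $\alpha$, and $\Phi'$ is uniformly bounded. So (2.6) bounds $u$ in $BV(0,T)^m$. By Lemma 2.1 and (2.10), $e=\Phi-\Phi_u$ satisfies $\|e\|_\delta\le C(\|\zeta\|_{\mathcal W}+|\tilde\alpha-\alpha|)$. In particular, $u$ is compatible for small $\varepsilon$. For $v=u-\bar u$, Lemma 4.3, (2.6), and (4.1) give
$$c\|v\|_*^2\le-\int_0^Te'\cdot v\,dt\le C\|e\|_\delta\|v\|_*.$$
By (2.7), Proposition 4.5 applies with $\tilde u=\bar u$ and yields the result. □

## 5. Approximation of the Control Problem.

### 5.1. The discrete problem.

Let $\tau=T/N$, $t_k=k\tau$, and $I_k=(t_{k-1},t_k)$. Let $U_\tau$ be the space of functions that are constant on each $I_k$. The $L^2$ projection $\Lambda_\tau$ onto $U_\tau^m$ satisfies, by [2, Section 4.1],
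$$G(\Lambda_\tau u)\le G(u),\qquad\|u-\Lambda_\tau u\|_1\le C\tau\|u\|_{BV}.\tag{5.1}$$
Let $Y_h\subset H_0^1(\Omega)$ be the spaces of linear finite elements on a shape regular, quasi-uniform family of triangulations of $\Omega$. We denote by $P_h$ the $L^2$ projection onto $Y_h$ and by $A_h$ the Galerkin approximation of $A$. We set $\sigma=(\tau,h)$ and $\eta=\tau+h^2$, and we always take $\eta$ sufficiently small.

For $u\in U_\tau^m$ with values $u^k$, the discrete state $y_\sigma$ and adjoint state $\varphi_\sigma$ take the values $y^k,\varphi^k\in Y_h$ on $I_k$, where
$$\frac{y^k-y^{k-1}}\tau+A_hy^k+P_hf(y^k)=P_hBu^k,\qquad y^0=P_hy_0,$$
$$\frac{\varphi^k-\varphi^{k+1}}\tau+A_h\varphi^k=P_hr^k,\qquad r^k=y^k-y_d^k-f'(y^k)\varphi^k,\qquad\varphi^{N+1}=0.$$
Here $y_d^k$ is the mean of $y_d$ on $I_k$. Both schemes are uniquely solvable, since $f$ is monotone. We define $J_\sigma$ like $J$, with $y_\sigma$ in place of $y_u$, and consider
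$$(\mathrm P_\sigma)\qquad\min_{u\in U_\tau^m}J_\sigma(u).$$
Set $\Phi_{\sigma,u,j}(t)=\int_0^t(g_j,\varphi_\sigma)\,ds+\beta_jt\int_0^Tu_j\,ds$. If $u$ is a local solution of $(\mathrm P_\sigma)$, then $(u,\Phi_{\sigma,u})$ is complementary [2, Section 4.3].

### 5.2. Estimates for the linear scheme.

The operators $E_k=(\mathrm{Id}+\tau A_h)^{-k}P_h$ are self-adjoint contractions in $H$, and $\|A_hE_k\|\le1/t_k$. We use the classical error estimates [10, Chapters 1, 2, and 7]
$$\|A_h^{-1}P_h-A^{-1}\|\le Ch^2,\qquad\|E_k-E(t_k)\|\le\frac{C\eta}{t_k},\qquad\|(E_k-E(t_k))\xi\|\le C\eta\|A\xi\|.\tag{5.2}$$
The first of them and the inverse inequalities give
$$\|A_hP_h\xi\|\le C\|A\xi\|,\qquad\|\xi_h\|_{L^\infty(\Omega)}\le C\|\xi_h\|^{1-n/4}\|A_h\xi_h\|^{n/4}\quad(\xi_h\in Y_h).\tag{5.3}$$
For the last estimate one applies the Gagliardo–Nirenberg inequality to $A^{-1}A_h\xi_h$.

Sequences $x=(x^k)_{k=1}^N$ are extended by zero for $k\le0$. We write
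$$\nabla x^k=x^k-x^{k-1},\quad[x]=\sum_{k=1}^N\|x^k\|,\quad[x]_\delta=\sum_{t_k\ge\delta/2}\|x^k\|,\quad(a\star x)^k=\tau\sum_{i=1}^ka_{k-i+1}x^i.$$
Then
$$\nabla(a\star x)=(\nabla a)\star x=a\star\nabla x,\qquad[a\star x]\le\tau[a][x],\qquad\max_k\|x^k\|\le[\nabla x].$$
Let $\mathcal E=(E_k)_{k\ge1}$ and $\mathcal R=(R_k)_{k\ge1}$, where $R_k=E_k-\tau^{-1}\int_{I_k}E(t)\,dt$.

**Lemma 5.1.** *The following estimates hold:*
$$[\nabla\mathcal EB]\le C,\qquad\tau[\mathcal R\xi]\le C\eta\|\xi\|_X,\qquad\max_k\Big\|\tau\sum_{i=1}^kR_i\Big\|\le C\eta,\tag{5.4}$$
$$\|\nabla(E_k-E(t_k))\|+\|\nabla R_k\|\le C\tau\eta\quad\text{for }t_k\ge\delta/2,\tag{5.5}$$
$$[\nabla(\mathcal E\star x)]+\max_k\|(\mathcal E\star x)^k\|_{L^\infty(\Omega)}\le C\max_k\|x^k\|.\tag{5.6}$$

*Proof.* The last two bounds in (5.2) also hold for $R_k$. Interpolation between $H$ and $D(A)$ gives
$$\|A_hE_k\xi\|+\eta^{-1}\|R_k\xi\|\le Ct_k^{\theta-1}\|\xi\|_X.$$
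Since $\nabla E_k=-\tau A_hE_k$ for $k\ge2$, this proves the first two estimates in (5.4). The third follows from (5.2) and
$$\tau\sum_{i=1}^kR_i=(\mathrm{Id}-E_k)(A_h^{-1}P_h-A^{-1})-(E_k-E(t_k))A^{-1}.$$

Both differences in (5.5) equal $-\tau(A_hE_k-AE(t_k))+O(\tau^2)$. Write $k=i+l$ with $t_i,t_l\ge\delta/8$. Then
$$A_hE_k-AE(t_k)=A_hE_i(E_l-E(t_l))+A_hE_i(A^{-1}-A_h^{-1}P_h)AE(t_l)+(E_i-E(t_i))AE(t_l),$$
and each term is $O(\eta)$.

Finally, testing the scheme satisfied by $z=\mathcal E\star x$ with $\nabla z^k$ gives $\sum_k\|\nabla z^k\|^2\le\tau^2\sum_k\|x^k\|^2$. By (5.3), $\|E_k\xi\|_{L^\infty}\le Ct_k^{-n/4}\|\xi\|$. As $n\le3$, these two facts imply (5.6). □

**Lemma 5.2.** *Let $d\in\mathcal W$ satisfy $\|d(0)\|_X+\|\dot d\|_{BV(0,T;H)}\le1$. For $k\ge1$ put $d^k=d(t_k)$ and $\epsilon^k=(\mathcal E\star d)^k-\mathcal Sd(t_k)$. Then*
$$[\nabla\epsilon]\le C\eta,\qquad[\nabla^2B^*\epsilon]_\delta\le C\tau\eta.$$

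*Proof.* For $0\le s\le\tau$ and $k\ge1$ let $b_s^k=d(t_k)-d(t_k-s)$. Then $[\nabla b_s]\le C\tau$. Let $d_\tau=d^k$ on $I_k$. We have $\epsilon=\mathcal R\star d+\tilde\epsilon$, where $\tilde\epsilon^k=\mathcal S(d_\tau-d)(t_k)$, and
$$\nabla(\mathcal R\star d)^k=\tau R_kd(0)+(\mathcal R\star b_\tau)^k.$$
Summation by parts and (5.4) give $\|(\mathcal R\star b_\tau)^k\|\le C\tau\eta$. Hence $[\nabla(\mathcal R\star d)]\le C\eta$. We take one more difference and use $B^*R_k=(R_kB)^*$. By (5.4) and (5.5),
$$[\nabla^2B^*(\mathcal R\star d)]_\delta\le C\tau[\nabla\mathcal R]_\delta+\tau[\mathcal RB][\nabla b_\tau]\le C\tau\eta.$$

For $\tilde\epsilon$, (2.1) gives $[\nabla\tilde\epsilon]\le C\|d_\tau-d\|_{L^2(Q)}\le C\tau$. Moreover, $\tilde\epsilon=\tau^{-1}\int_0^\tau\mathcal E_s\star b_s\,ds$, where $\mathcal E_s=(E(t_{k-1}+s))_{k\ge1}$. By (2.1), $[\nabla\mathcal E_sB]\le C$. Putting one difference on each factor, we obtain $[\nabla^2B^*\tilde\epsilon]\le C\tau^2$. □

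### 5.3. The discrete switching function.

**Proposition 5.3.** *Let $u\in U_\tau^m$ have $BV$ norm at most $M$, and let $\eta\le\eta_0(M)$. Then*
$$\|y_\sigma-y_u\|_{L^\infty(0,T;H)}+\|\Phi_{\sigma,u}-\Phi_u\|_{L^\infty}\le C_M\eta.$$
*Moreover, there is $e\in C^1[0,T]^m$ with $\|e\|_\delta\le C_M\eta$ such that $\Phi_u+e=\Phi_{\sigma,u}$ at all nodes $t_0,\dots,t_N$.*

*Proof.* We write $y,\varphi,r$ for $y_u,\varphi_u,r_u$. By Lemma 2.1, Lemma 5.2 applies, after scaling, to $d=f(y)$ and to $d=r(T-\cdot)$. Call the resulting errors $\epsilon_1$ and $\epsilon_2$.

*Step 1. The state.* Put $z^k=y^k-y(t_k)$ and $\nu^k=f(y^k)-f(y(t_k))$. Then
$$z^k=(E_k-E(t_k))y_0+(\mathcal RB\star u)^k-\epsilon_1^k-(\mathcal E\star\nu)^k,$$
and $[\nabla(\mathcal RB\star u)]\le\tau[\mathcal RB][\nabla u]\le C\eta$. Suppose first that $f$ is globally Lipschitz in $y$. The discrete Gronwall inequality gives $\max_k\|z^k\|\le C\eta$. With (5.5) and (5.6) we get
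$$\max_k\|z^k\|+[\nabla z]_\delta+\max_k\|(\mathcal E\star\nu)^k\|_{L^\infty}\le C\eta.\tag{5.7}$$

To remove the Lipschitz assumption, observe that
$$y^k+(\mathcal E\star\nu)^k=E_ky_0+\tau\sum_{i=1}^kE_{k-i+1}\big(Bu^i-f(y(t_i))\big).$$
By (5.3) and (5.6), the right hand side is bounded in $L^\infty(\Omega)$ by a constant $M_1\ge\|y\|_{L^\infty(Q)}$ that involves $f$ only through $f(y)$. Replace $f$ by its constant continuation in $y$ outside $[-M_1-1,M_1+1]$. By (5.7), the resulting discrete state is bounded by $M_1+1$ for small $\eta$, so it solves the original scheme. Thus (5.7) holds in general, and the $y^k$ are uniformly bounded.

*Step 2. The adjoint state.* Put $\psi^k=\varphi^k-\varphi(t_{k-1})$ and $\rho^k=r^k-r(t_{k-1})$. Reversing time we find
$$\psi^k=\tau\sum_{i=k}^NE_{i-k+1}\rho^i+\epsilon_2^{N+1-k}.\tag{5.8}$$
Since $\dot y,\dot y_d\in\mathcal B$, the sequences $\hat z^k=y^k-y(t_{k-1})$ and $\zeta^k=y_d^k-y_d(t_{k-1})$ satisfy the same bounds as $z$ in (5.7). We have
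$$\rho^k=\hat z^k-\zeta^k-\big(f'(y^k)\varphi^k-f'(y(t_{k-1}))\varphi(t_{k-1})\big),$$
so that $\|\rho^k\|\le C(\eta+\|\psi^k\|)$. Gronwall's inequality, Lemma 5.2, and (5.6) give
$$\max_k\big(\|\psi^k\|+\|\rho^k\|\big)+\sum_{k=2}^N\|\nabla\psi^k\|\le C\eta,\qquad\max_k\|\varphi^k\|_{L^\infty}\le C.$$
The map $(a,b)\mapsto f'(a)b$ has a locally Lipschitz derivative, and $\dot y,\dot\varphi$ are bounded. The mean value formula therefore gives, pointwise in $\Omega$ and for $k\ge2$,
$$|\nabla\rho^k|\le|\nabla\zeta^k|+C\big(|\nabla\hat z^k|+|\nabla\psi^k|+\tau|\hat z^k|+\tau|\psi^k|\big).$$
Hence $[\nabla\rho]_\delta\le C\eta$. The first assertion of the proposition follows from the bounds on $z^k$ and $\psi^k$.

*Step 3. Third differences.* Let $e^k=(\Phi_{\sigma,u}-\Phi_u)(t_k)$. Then
$$\tau^{-1}\nabla e^k=B^*\psi^k-\int_0^\tau\Big(1-\frac s\tau\Big)\Phi_u''(t_{k-1}+s)\,ds.$$
We sum the moduli of the second differences of the right hand side over $\frac34\delta\le t_k\le T-\frac34\delta$. The integral contributes at most $C\tau^2$, by Lemma 2.1. The term $\epsilon_2$ in (5.8) contributes at most $C\tau\eta$, by Lemma 5.2. The convolution in (5.8) involves $\rho^i$ only for $i\ge k$. Putting one difference on each factor, we bound its contribution by
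$$\tau[\nabla\mathcal EB]\big(\|\rho^N\|+[\nabla\rho]_\delta\big)\le C\tau\eta.$$
Thus $\sum|\nabla^3e^k|\le C\tau^2\eta$ over this range of $k$.

Let $e$ be the cubic Hermite interpolant of the values $e^k$, with slopes $(e^{k+1}-e^{k-1})/(2\tau)$ at interior nodes and zero slopes at $0$ and $T$. Then $\|e\|_{L^\infty}\le C\eta$. Away from the endpoints, the restriction of the measure $e'''$ to $(t_{k-1},t_k]$ depends linearly on $e^{k-2},\dots,e^{k+2}$. It vanishes if these are values of a quadratic polynomial. By scaling, its total variation is at most $C\tau^{-2}(|\nabla^3e^{k+1}|+|\nabla^3e^{k+2}|)$. Summation gives $\|e\|_\delta\le C\eta$. □

### 5.4. Moving the jumps to the grid.

The functions $\Phi_u+e$ and $\Phi_{\sigma,u}$ agree only at the nodes. To use (2.7) we therefore need a comparison pair that satisfies (2.5) exactly and whose control jumps only at nodes.

**Proposition 5.4.** *Let $\bar u$ be a local solution of* (P). *For small $\tau$ there are $\tilde u\in U_\tau^m$ and $\tilde\Phi\in W^{1,\infty}(0,T)^m$ that satisfy* (2.5) *and*
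$$\|\tilde u-\bar u\|_1+\|\tilde\Phi-\bar\Phi\|_\delta\le C\tau.$$

*Proof.* We treat one component and write $u,\Phi,\alpha$ for $\bar u_j,\bar\Phi_j,\alpha_j$. Let $Z=\{|\Phi|=\alpha\}\subset(3\delta,T-3\delta)$. If $Z$ is empty, then $u$ is constant and we keep $(u,\Phi)$. Otherwise extend $\Phi$ by zero and put $q=\Phi'''\mathbf 1_{(0,T-\delta/2)}$. By Lemma 2.1, $q\in BV(\mathbb R)$. We have $\Phi'=0$ on $Z$. Hence $\Phi''=0$ at the accumulation points of $Z$, and $q=0$ almost everywhere on $Z$.

*Step 1. The gaps.* We call the components $D$ of $\mathbb R\setminus Z$ *gaps*, and set $q_D=q\mathbf 1_D$ and $m_D=\|q_D\|_{L^\infty}$. For a bounded gap $D=(a,b)$,
$$\int_D\Phi''\,dt=0,\qquad\int_D(t-a)(b-t)q\,dt=2(\Phi(a)-\Phi(b)).$$
The first identity gives
$$|\Phi''|\le|D|\,m_D\quad\text{on }\bar D.\tag{5.9}$$
The second gives $m_D\le|q'|(D)$ if $\Phi(a)=\Phi(b)$. The sets $\{\Phi=\alpha\}$ and $\{\Phi=-\alpha\}$ have positive distance, so only finitely many gaps have $\Phi(a)\ne\Phi(b)$. Therefore
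$$\sum_D\big(m_D+\|q_D'\|_{\mathcal M(\mathbb R)}\big)<\infty.\tag{5.10}$$

*Step 2. Construction.* Call a gap *long* if $|D|>2\tau$, and *short* otherwise. The complement of the long gaps consists of finitely many compact intervals, possibly single points, which we call *blocks*. For small $\tau$, $\Phi$ takes a single value on the part of $Z$ in each block.

Let $\pi(t)$ be the largest node not exceeding $t$. Define $\tilde u$ by $\tilde u(0+)=u(0+)$, with $\tilde u'$ the image of the measure $u'$ under $\pi$. Then $\tilde u\in U_\tau$ and $\|\tilde u-u\|_{L^1}\le\tau\|u'\|_{\mathcal M}$.

For a bounded long gap $D=(a,b)$, let $\vartheta_D$ be the increasing affine map of $\tilde D=(\pi(a),\pi(b))$ onto $D$. Its slope $\lambda_D$ satisfies $|\lambda_D-1|\le2\tau/|D|$. For the two unbounded gaps, obtain $\tilde D$ by applying $\pi$ to the finite endpoint, and let $\vartheta_D$ be the corresponding translation, so that $\lambda_D=1$. Continue each $\vartheta_D$ to $\mathbb R$ with slope one. Then $|\vartheta_D(t)-t|\le\tau$.

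Set $\tilde\Phi=\Phi\circ\vartheta_D$ on $\tilde D$, and $\tilde\Phi=\Phi(a)$ on $[\pi(a),\pi(b)]$ for each block $[a,b]$. Then $|\tilde\Phi|\le\alpha$, and $\tilde\Phi\circ\pi=\Phi$ on $Z$. Hence (2.5) holds for $(\tilde u,\tilde\Phi)$. Each value $\tilde\Phi(t)$ is a value of $\Phi$ at a point within $2\tau$ of $t$, so $\|\tilde\Phi-\Phi\|_{L^\infty}\le C\tau$.

*Step 3. The third derivative.* On $(\delta,T-\delta)$ the function $\tilde\Phi$ is of class $C^1$, and
$$\tilde\Phi'''-\Phi'''=\sum_{D\text{ long}}(\lambda_D^3\,q_D\circ\vartheta_D-q_D)-\sum_{D\text{ short}}q_D+\sum_{[a,b]\text{ block}}\big(\lambda_+^2\Phi''(b)\delta_{\pi(b)}-\lambda_-^2\Phi''(a)\delta_{\pi(a)}\big).$$
Here $\lambda_-$ and $\lambda_+$ belong to the long gaps on the left and right of the block.

Since $|q_D(\vartheta_D(t))-q_D(t)|\le|q_D'|([t-\tau,t+\tau])$ almost everywhere, a term of the first sum has $L^1$ norm at most $C\tau(m_D+\|q_D'\|_{\mathcal M})$. A term of the second sum has $L^1$ norm at most $2\tau m_D$.

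In the third sum, replacing all $\lambda_\pm$ by one costs at most $C\tau\sum_Dm_D$, by (5.9). After this replacement, the two atoms of a block with $a=b$ cancel. If $a<b$, then either $a$ is an accumulation point of $Z$ and $\Phi''(a)=0$, or $a$ is the left endpoint of a short gap $D$ and $|\Phi''(a)|\le2\tau m_D$. The same reasoning applies to $b$, and each short gap is used at most twice. The result follows from (5.10). □

## 6. Error Estimates.

**Theorem 6.1.** *Assume* (A1)–(A3), *and let $\bar u$ be a local solution of* (P) *satisfying* (SSOC). *Consider the discretization of Section 5.1, with constant time step and quasi-uniform meshes. There are $\varepsilon,\eta_0,C>0$ such that, for $\tau+h^2\le\eta_0$, problem $(\mathrm P_\sigma)$ has a local solution $\bar u_\sigma$ with $\|\bar u_\sigma-\bar u\|_1\le\varepsilon$. Every such local solution and its discrete state $\bar y_\sigma$ satisfy*
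$$\|\bar u-\bar u_\sigma\|_{L^1(0,T)^m}+\|\bar y-\bar y_\sigma\|_{L^\infty(0,T;L^2(\Omega))}\le C(\tau+h^2).\tag{6.1}$$
*If $f$ is affine in $y$, then* (SSOC) *is automatic, and for small $\tau+h^2$ the estimate holds for every solution of $(\mathrm P_\sigma)$.*

*Proof.* Take $\varepsilon\le\varepsilon_0$. Let $u$ be a local solution of $(\mathrm P_\sigma)$ such that $v=u-\bar u$ satisfies $\|v\|_1\le\varepsilon$.

*Step 1. Uniform bounds.* Testing the two schemes with $y^k$ and $\varphi^k$ and using $f'\ge0$, we get
$$\|y^k\|\le\|y^{k-1}\|+\tau\|Bu^k-f(0)\|,\qquad\|\varphi^k\|\le\|\varphi^{k+1}\|+\tau\|y^k-y_d^k\|.$$
So $\Phi_{\sigma,u}'$ is uniformly bounded, and (2.6) bounds $u$ in $BV(0,T)^m$. Let $e$ be the function from Proposition 5.3. Since $\|\Phi_{\sigma,u}-\bar\Phi\|_{L^\infty}\le C(\varepsilon+\eta)$, the control $u$ is compatible if $\varepsilon$ and $\eta_0$ are small.

*Step 2. The estimate in $\|\cdot\|_*$.* Put $\hat u=\Lambda_\tau\bar u$. The integral $\int_0^T\Phi_{\sigma,u}'\cdot(u-\hat u)\,dt$ depends only on the nodal values of $\Phi_{\sigma,u}$. So we may replace $\Phi_{\sigma,u}$ by $\Phi_u+e$ in the inequality of (2.6). With Lemma 4.3 and (5.1) this gives
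$$c\|v\|_*^2\le\int_0^T\Phi_u'\cdot(\hat u-\bar u)\,dt-\int_0^Te'\cdot(u-\hat u)\,dt.$$
The first integral equals $\int_0^T(\Phi_u'-\Lambda_\tau\Phi_u')\cdot(\hat u-\bar u)\,dt$, which is $O(\tau^2)$ by Lemma 2.1 and (5.1). By (4.1), the second is bounded in modulus by $C\eta(\|v\|_*+\tau)$. Hence $\|v\|_*\le C\eta$.

*Step 3. The estimate in $L^1$.* Let $(\tilde u,\tilde\Phi)$ be given by Proposition 5.4. By (2.7), $(\Phi_{\sigma,u,j}-\tilde\Phi_j)(u_j-\tilde u_j)'\ge0$. This measure is concentrated on the nodes, so
$$\big(\Phi_{u,j}-\bar\Phi_j+(e+\bar\Phi-\tilde\Phi)_j\big)(u_j-\tilde u_j)'\ge0.$$
Proposition 4.5 yields $\|v\|_1\le C\eta$. The estimate for the states follows from Proposition 5.3 and the Lipschitz continuity of $u\mapsto y_u$.

*Step 4. Existence.* Let $u_\sigma$ minimize $J_\sigma$ on the compact set $\{u\in U_\tau^m:\|u-\bar u\|_1\le\varepsilon\}$. By (5.1) and Proposition 5.3,
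$$J_\sigma(u_\sigma)\le J_\sigma(\Lambda_\tau\bar u)\le J(\bar u)+C\eta.$$
So the $u_\sigma$ are bounded in $BV(0,T)^m$, and Proposition 5.3 gives $J(u_\sigma)\le J(\bar u)+C\eta$. By Lemma 4.3, $\|u_\sigma-\bar u\|_*\to0$. The compact embedding of $BV$ in $L^1$ then gives $\|u_\sigma-\bar u\|_1\to0$. For small $\eta$ the constraint is inactive, and $u_\sigma$ is a local solution.

If $f$ is affine, then $(\mathrm P_\sigma)$ is convex and $u_\sigma$ is a global solution. The solution set is convex. By (6.1), it contains no point at distance $\varepsilon$ from $\bar u$ once $C\eta<\varepsilon$. So it lies entirely in the ball of radius $\varepsilon$. □

## 7. Examples.

### 7.1. Example 1: Optimal controls of arbitrary structure.

Let $m=1$, $f=0$, $y_0=0$, and $\beta=0$. As in [2, Section 7], we construct the target from a prescribed solution. Let $\bar u$ be any nondecreasing function that is constant near $0$ and near $T$. Choose $\Phi\in C_c^\infty(0,T)$ with $0\le\Phi\le\alpha$ and $\Phi=\alpha$ on $\operatorname{supp}\bar u'$. Choose $\phi\in C_c^\infty(\Omega)$ with $(g_1,\phi)=1$, and set
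$$\bar\varphi(x,t)=\Phi'(t)\phi(x),\qquad y_d=y_{\bar u}+\partial_t\bar\varphi+\Delta\bar\varphi.$$
Then $\Phi_{\bar u}=\Phi$, so $\bar u$ solves (P). The bound for $\dot y_{\bar u}$ in Lemma 2.1 shows that (A3) holds. Thus Theorem 6.1 covers optimal controls of Cantor type, and optimal controls whose jumps are dense in an interval.

Now take the ramp $\bar u(t)=\min\{\max\{t,a\},b\}$ with $0<a<b<T$. Its $L^1$ distance to $U_\tau$ is at least $(b-a-2\tau)\tau/4$. Hence the order of (6.1) in $\tau$ is optimal for the controls.

For $\lambda\in\frac{2\pi}{b-a}\mathbb N$ let $v=\lambda^{-1}\sin(\lambda(t-a))\mathbf 1_{(a,b)}$. The pair $(\bar u+v,\Phi)$ is complementary. Therefore
$$J(\bar u+v)-J(\bar u)=\tfrac12\|z_v\|_{L^2(Q)}^2\le C\lambda^{-4}\le C\|v\|_1^4,$$
so the cost does not grow quadratically in $L^1$.

Moreover, $\bar u+v$ is optimal for the target $y_d+z_v$. By Lemma 2.2, $z_v=O(\lambda^{-2})$ and $\dot z_v=O(\lambda^{-1})$ in $L^\infty(0,T;H)$. Hence $\|z_v\|_{C^\gamma([0,T];H)}=o(\|v\|_1)$ for every $\gamma<1$. The norm of $\mathcal W$ in Theorem 4.1 cannot be replaced by any of these Hölder norms.

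### 7.2. Example 2: The elliptic problem.

The proofs use that the state is one derivative smoother than the control. Consider instead the problem of [9],
$$\min_{u\in BV(0,1)}\ \frac12\|y-y_d\|_{L^2(0,1)}^2+\alpha\|u'\|_{\mathcal M(0,1)},\qquad-y''=u,\quad y(0)=y(1)=0.\tag{7.1}$$
Here the state gains two derivatives, and the counterpart of $\mathcal W$ is $W^{2,1}(0,1)$.

**Proposition 7.1.** *Let $\alpha>0$. There is no constant $C$ such that the solutions of* (7.1) *satisfy $\|\bar u^1-\bar u^2\|_{L^1}\le C\|y_d^1-y_d^2\|_{W^{2,1}}$ for all $y_d^1,y_d^2\in W^{2,\infty}(0,1)\cap H_0^1(0,1)$.*

*Proof.* By [9, Theorem 2.3], $u$ is optimal if and only if it forms a complementary pair with the primitive of its adjoint state. Thus, if $(u,\Phi)$ is complementary and $\Phi\in C_c^\infty(0,1)$, then $u$ is optimal for $y_d=y_u+\Phi'''$. In this case $y_d''=\Phi^{(5)}-u$.

Let $\omega=\sqrt{8/3}$ and $\Psi_0(x)=x^4\sin(\omega\log x)$. Since
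$$\mu:=\prod_{k=0}^5(4-k+i\omega)=\omega^2(1+\omega^2)(26-\omega^2)>0,$$
we have $\Psi_0\Psi_0^{(6)}=\mu x^{-6}\Psi_0^2\ge0$. The function $\Psi_0$ changes sign at the points $x_l=e^{-l\pi/\omega}$, and $3x_1<1$.

For an integer $L\ge2$, take $0\le\chi\in C_c^\infty(x_{L+2},3x_1)$, equal to one on $[x_{L+1},2x_1]$, with $|\chi^{(k)}(x)|\le C_kx^{-k}$ uniformly in $L$. Put $\Psi=\chi\Psi_0$ and $v_0=\Psi_0^{(5)}\mathbf 1_{(x_L,x_1)}$. The function $x\Psi_0^{(5)}(x)$ is a nonzero sinusoid in $\log x$. Hence
$$\Psi v_0'\ge0,\qquad\|v_0\|_{L^1}=c(L-1),\qquad\|v_0-\Psi^{(5)}\|_{L^1}\le C,$$
with $c,C>0$ independent of $L$.

Moving mass as in the proof of Theorem 3.2, we find a step function $v$ with $\|v-v_0\|_{L^1}\le1$. Because $\Psi$ changes sign at each of its zeros in $[x_L,x_1]$, we can place the upward jumps in $\{\Psi>0\}$ and the downward jumps in $\{\Psi<0\}$. A partition of unity provides $\rho\in C_c^\infty(0,1)$ with $\rho\ge\max\{0,-\Psi\}$ and equality at all jumps.

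Choose $\Phi_0\in C_c^\infty(0,1)$ with $0\le\Phi_0\le\alpha$ and $\Phi_0=\alpha$ on $\operatorname{supp}\Psi$. Write $\varepsilon v=\bar u^1-\bar u^2$, where $(\bar u^1)'=\varepsilon(v')^+$ and $(\bar u^2)'=\varepsilon(v')^-$. For small $\varepsilon>0$ the pairs
$$(\bar u^1,\ \Phi_0-\varepsilon\rho)\qquad\text{and}\qquad(\bar u^2,\ \Phi_0-\varepsilon(\rho+\Psi))$$
are complementary. Their targets satisfy $(y_d^1-y_d^2)''=\varepsilon(\Psi^{(5)}-v)$. Thus $\|y_d^1-y_d^2\|_{W^{2,1}}\le C\varepsilon$, whereas $\|\bar u^1-\bar u^2\|_{L^1}\ge\varepsilon(c(L-1)-1)$. Letting $L\to\infty$ proves the claim. □
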